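# Optimal memory for LSTMs that match bag-of-n-grams classifiers

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed sensing shows that the text embedding computed by a small LSTM supports linear classification almost as well as the full Bag-of-n-Grams (BonG) vector. For texts of $k$ words and error $\epsilon$, the known guarantee uses memory of order $nk/\epsilon^4$ times logarithmic factors, and ignores word order inside an $n$-gram.

We prove that memory $O(k\epsilon^{-2}\log V)$ suffices, where $V$ is the vocabulary size. The bound has no dependence on $n$, applies to ordered $n$-grams, and is attained by a standard one-layer LSTM that serves all tasks at once. It holds for arbitrary texts when $n\le k^{1-c}$, for any fixed $c>0$. It holds for every $n\le k$ under the earlier assumption that no word repeats within an $n$-gram.

The bound is smaller by a factor $n^2$ than the number of rows in any restricted isometry at BonG sparsity. For large vocabularies we show that no embedding, however computed, improves on it by more than a constant factor.

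## 1 Introduction

An LSTM (Hochreiter and Schmidhuber 1997)[13] reads a text and returns a vector, which can be reused for many classification tasks. A linear classifier on $n$-gram counts is a strong competitor, but it has about $V^n$ features. The paper *A sparse recovery view of sentence embeddings, bag of n-grams, and LSTMs* [2] relates the two. Its Theorem 2.1 says that a low-memory LSTM can match the BonG classifier, because it can apply to the BonG vector a matrix with the restricted isometry property (RIP).

The memory bound $O(k\log(V/k))$ in [2] is derived for unigrams. The tensor embedding used there for order $n$ raises the dimension to the $n$th power. Arora et al. (2018)[3] replace tensor products by entrywise products. For error $\epsilon$ their memory is of order $nk/\epsilon^4$, times logarithmic factors that include the logarithm of the number of features. Their theorem concerns unordered $n$-grams in which no word appears twice.

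A better RIP analysis cannot remove the dependence on $n$. A BonG vector can have $nk/2$ nonzero entries among at least $V^n$. For $V\ge k^2$, every RIP matrix at this sparsity has $\Omega(n^2k\log V)$ rows [11, Chapter 10]. On the other hand, there are at most $2V^k$ texts, so a Gaussian matrix with $O(k\epsilon^{-2}\log V)$ rows is enough for classification (Carl and Pajor 1988)[8]. That matrix has an independent column for every $n$-gram, and gives no small recurrent network.

The current paper attains the Gaussian dimension with an LSTM, counting all of its cells, and proves a matching lower bound. There are two ideas. First, sparse nonnegative features of the last $n$ words satisfy a one-sided version of RIP that survives taking products. Second, squashing the final sums makes a fourth-moment bound as useful as Gaussian concentration.

## 2 The embeddings

**Texts.** Fix integers $V\ge2$ and $1\le r\le n\le k$. The BonG vector $x(T)$ of a text $T$ counts the occurrences of each contiguous word sequence of length $1,\dots,n$. Let $\mathcal T$ be the set of nonempty texts such that

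- $T$ has at most $k$ words and $\|x(T)\|\le R$;
- no word occurs more than $r$ times within $n$ or fewer consecutive positions.

Taking $r=n$ removes the second condition, and $r=1$ is the assumption of [3]. We assume $R^2\ge nk/2$, which is automatic if $\mathcal T$ contains a text of length $k$. Unmarked norms are Euclidean and logarithms are natural.

**LSTMs.** We use the standard update, started at $c_0=h_0=0$:
$$c_t=\mathsf f_t\odot c_{t-1}+\mathsf i_t\odot\mathsf g_t,\qquad h_t=\mathsf o_t\odot\tanh c_t .$$
The gates $\mathsf f_t,\mathsf i_t,\mathsf o_t$ are sigmoids, and $\mathsf g_t$ is the tanh, of affine functions of $h_{t-1}$ and the embedding of the word $w_t$. The *memory* is the dimension of $h_t$. The text is followed by four copies of a blank symbol $\bot$. Its embedding $\Phi(T)$ is a fixed multiple of a fixed set of coordinates of the last hidden state.

We first describe an ideal embedding $\Phi^*$, which the LSTM will approximate. Given $\alpha\in(0,1]$ and $\epsilon,\delta\in(0,\frac12]$, set
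$$p=\lceil36/\alpha\rceil,\quad \Lambda=\frac{rk}n,\quad \kappa=1000\Lambda^{1/p},\quad \eta=\frac{\epsilon}{4\cdot26^p\sqrt\kappa},\quad N=n\log\frac V\delta,\quad D=\frac{C_0\kappa^{17}N}{\eta^2},$$
$$\sigma=\sqrt{6\cdot3^p}\,R,\qquad B=15^p3^{p+1},\qquad \zeta=\frac{\epsilon R}{20B\sigma},\qquad d=\Big\lceil\zeta^{-2}\log\frac{12V^k}\delta\Big\rceil .$$
Here $C_0$ is a large absolute constant. Put $F_m=(m/n+1/\Lambda)^{1/p}$ and $f_0=F_0$. For $1\le m\le n$ put $f_m=F_m-F_{m-1}$ and $b_m=\lceil Df_m\rceil$. By concavity,
$$b_1\ge\dots\ge b_n,\qquad \sum_{m\ge1}f_m\le1,\qquad \frac{f_m}{b_m}\le\frac1D,\qquad f_0\ge\frac1\kappa. \tag{1}$$

Let $\Sigma$ be the vocabulary together with $\bot$. A *window* is an element of $\mathcal S=\Sigma^n$. The window at position $t$ is $s^t=(w_t,w_{t-1},\dots,w_{t-n+1})$, where $w_i=\bot$ for $i\le0$. All random choices below are independent.

**Sign chains.** Draw a uniform sign $\xi_{m,j}(w)$ for each $1\le m\le n$, $j\le b_m$ and word $w$. Set $\xi_{m,j}(\bot)=1$ and $U_{0,j}=1$, and define
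$$U_{m,j}(s)=\prod_{i=1}^m\xi_{m-i+1,j}(s_i),\qquad\text{so that}\qquad U_{m,j}(s^t)=\xi_{m,j}(w_t)\,U_{m-1,j}(s^{t-1}). \tag{2}$$
Let $U_m(s)$ be the unit vector $b_m^{-1/2}(U_{m,j}(s))_{j\le b_m}$.

**Sparse window features.** Define $\tau$ by $\Pr(g>\tau)=1/\kappa$ for a standard Gaussian $g$, and let $\psi(z)=\sqrt\kappa\,\mathbf 1[z>\tau]$. With standard Gaussian vectors $G_{m,j}$, the vector $\phi(s)$ has coordinates
$$\phi_0(s)=\sqrt{f_0},\qquad \phi_{m,j}(s)=\sqrt{f_m/b_m}\;\psi(\langle G_{m,j},U_m(s)\rangle)\quad(1\le m\le n,\ j\le b_m).$$

**Squashed sums.** For $j\le d$ draw standard Gaussian scalars $v_j(w)$, $w\in\Sigma$, and standard Gaussian vectors $G_j^1,\dots,G_j^p$. With $\omega=\tanh\circ\tanh$, define
$$Y_j(T)=\sqrt n\sum_{t=1}^{|T|}v_j(w_t)\prod_{i=1}^p\langle G^i_j,\phi(s^t)\rangle,\qquad \Phi^*(T)=\frac{B\sigma}{\zeta\sqrt d}\Big(\omega\big(\zeta Y_j(T)/\sigma\big)\Big)_{j\le d}. \tag{3}$$

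A *task* is a distribution on labeled texts from $\mathcal T$, together with a loss that is $L$-Lipschitz in the prediction and bounded at prediction $0$. Examples are the hinge and logistic losses. Write $\mathcal L_x(u)$ and $\mathcal L_\Phi(\theta)$ for the expected losses of the predictors $\langle u,x(T)\rangle$ and $\langle\theta,\Phi(T)\rangle$.

**Theorem 2.1** (LSTMs match BonG classifiers with optimal memory)**.** *There is $C_\alpha=e^{O(1/\alpha)}$ and a random LSTM, drawn without seeing any data, with memory at most*
$$C_\alpha\,\frac{k+nr^\alpha}{\epsilon^2}\,\log\frac V\delta$$
*such that with probability at least $1-\delta$ both of the following hold.*

*(i) For every BonG classifier $u$ there is $\theta$ with $\|\theta\|\le\|u\|$ and*
$$|\langle\theta,\Phi(T)\rangle-\langle u,x(T)\rangle|\le\epsilon R\|u\|\qquad\text{for all }T\in\mathcal T.$$

*(ii) For every task and every $W>0$, let $\hat\theta$ minimize the empirical loss on $M$ independent examples subject to $\|\theta\|\le W$. With probability at least $1-\gamma$ over the examples,*
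$$\mathcal L_\Phi(\hat\theta)\le\min_{\|u\|\le W}\mathcal L_x(u)+LWR\Big(\epsilon+C_\alpha\sqrt{\log(2/\gamma)/M}\Big).$$

For constant $\delta$, the memory is $O(k\epsilon^{-2}\log V)$ in two cases: for all $n\le k$ when $r=O(1)$, and for unrestricted texts when $n\le k^{1-c}$ (take $r=n$ and $\alpha=c$). In every case, choosing $\alpha=1/\sqrt{\log(er)}$ gives this bound up to a factor $e^{O(\sqrt{\log(er)})}$.

**Theorem 2.2** (No embedding does better)**.** *Let $R^2=nk$ and $\epsilon\le1/8$. Let $\Phi:\mathcal T\to\mathbb R^{d'}$ be any map such that*
$$\inf_\theta\mathcal L_\Phi(\theta)\le\min_{\|u\|\le1/R}\mathcal L_x(u)+\epsilon$$
*for every task with the hinge loss. Then*
$$d'\ge\frac{k}{500\,\epsilon^2}\log\frac{\epsilon^2V}k .$$
*In particular $d'=\Omega(k\epsilon^{-2}\log V)$ when $V\ge(k/\epsilon^2)^2$.*

## 3 Related Work

The closest results are those of [2] and [3]. Both rely on the compressed learning theorem of Calderbank et al. (2009)[7]. Like them, we obtain one embedding that works for all tasks. If the task is fixed before the embedding is drawn, fewer dimensions suffice (Arriaga and Vempala 2006)[4].

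The dimension $\epsilon^{-2}\log|\mathcal T|$ for unstructured embeddings is due to Carl and Pajor [8]. Bangachev et al. (2026)[5] prove related upper and lower bounds for retrieval with a margin, using convex separation and packing as we do. Garg et al. (2026)[12] study linear readout of individual coordinates of sparse vectors. These papers do not require the embedding to be computed by a small network. Lei et al. (2017)[15] derive recurrent architectures from string kernels. The tensor sketches of Ahle et al. (2020)[1] apply to $n$-grams, with dimension growing polynomially in $n$.

Several of our ingredients are borrowed. Binding words by products goes back at least to Plate (1995)[19], and (2) is a position-dependent form of the recursion in [3]. Lemma 4.2 adapts the usual argument for random time-invariant tree codes (Sukhavasi and Hassibi 2016)[21]. Products of random linear forms are the features of Kar and Karnick (2012)[14]. Our lower estimates follow the small-ball approach (Mendelson 2015)[17], and the use of soft truncation against heavy tails follows Catoni (2012)[9]. Multiplication by finite differences is as in Leshno et al. (1993)[16]. Theorem 2.2 adapts the volume argument of Foucart et al. (2010)[10].

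**Probability recap.** We use the following standard tools.

**Fact 3.1** (Gaussian polynomials [18, Chapters 9 and 11])**.** *Let $\mathrm{He}_i$ be the orthonormal Hermite polynomials and $G$ a standard Gaussian vector. For unit vectors $y,y'$,*
$$\mathbb E\,\mathrm{He}_i(\langle G,y\rangle)\mathrm{He}_{i'}(\langle G,y'\rangle)=\mathbf 1[i=i']\,\langle y,y'\rangle^i.$$
*Every polynomial $P$ of degree at most $q$ in $G$ satisfies $\|P\|_{L^4}^2\le3^q\|P\|_{L^2}^2$.*

**Lemma 3.2** (Deviation over the $\ell_1$ ball)**.** *Let $X_j$ be finitely many independent bounded random vectors in $\mathbb R^I$, with $I$ finite. Let $\rho_j$ be $L_j$-Lipschitz with $\rho_j(0)=0$, and put*
$$\Delta=\sup_{\|\lambda\|_1\le1}\sum_j\big(\mathbb E\rho_j(\langle\lambda,X_j\rangle)-\rho_j(\langle\lambda,X_j\rangle)\big).$$
*Then $\mathbb Ee^{t\Delta}\le2\sum_{i\in I}\prod_j\mathbb E\cosh(2tL_jX_j(i))$ for all $t>0$.*

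*Proof.* Let $\varepsilon_j$ be independent uniform signs. Symmetrization gives $\mathbb Ee^{t\Delta}\le\mathbb E\exp(2t\sup_\lambda\sum_j\varepsilon_j\rho_j(\langle\lambda,X_j\rangle))$. By the contraction principle [6, Theorem 11.6], replacing $\rho_j(z)$ by $L_jz$ does not decrease this expectation. The supremum then equals $\max_i|\sum_j\varepsilon_jL_jX_j(i)|$. Bound the exponential of the maximum by the sum over $i$ and both signs. □

**Fact 3.3** (Packing [10])**.** *For $m<V$ there are at least $(V/4m)^{m/2}$ subsets of the vocabulary, each of size $m$, whose pairwise intersections have size less than $m/2$.*

## 4 Provable properties of the embeddings

For $\lambda\in\mathbb R^{\mathcal T}$ write $x_\lambda=\sum_T\lambda_Tx(T)$, and use the same notation for other functions of $T$. The letter $C$ denotes absolute constants that do not depend on $C_0$.

### 4.1 Connecting bag-of-n-grams and the embeddings

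The following one-sided inequality takes the place of RIP. It does not require $\Phi(T)$ to be linear in $x(T)$.

**Theorem 4.1** (Compressed learning from a one-sided bound)**.** *Suppose that $\|\Phi(T)\|\le R'$ on $\mathcal T$ and*
$$\|x_\lambda\|\le\|\Phi_\lambda\|+\epsilon R\|\lambda\|_1\qquad\text{for all }\lambda. \tag{4}$$
*Then (i) and (ii) of Theorem 2.1 hold, with $CR'/R$ in place of $C_\alpha$ in (ii).*

*Proof.* Let $\|u\|=1$. The set
$$\{(\langle\theta,\Phi(T)\rangle)_T+e:\ \|\theta\|\le1,\ \|e\|_\infty\le\epsilon R\}$$
is compact and convex, and its support function is the right side of (4). The vector $(\langle u,x(T)\rangle)_T$ has inner product at most $\|x_\lambda\|$ with each $\lambda$. By separation it lies in the set, which gives (i).

For (ii), subtract from the loss its value at prediction $0$. The Rademacher bound for Euclidean balls [20, Chapter 26] shows that, with probability $1-\gamma$, empirical and expected losses differ by at most $CLWR'\sqrt{\log(2/\gamma)/M}$ throughout $\|\theta\|\le W$. By (i), this ball contains a predictor whose expected loss is at most $\min_{\|u\|\le W}\mathcal L_x(u)+LWR\epsilon$. □

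We now express BonG vectors through windows. Let $\ell(s,s')$ be the length of the longest common initial segment of two windows, and put $E_m=\mathbf 1[\ell\ge m]$. Products, powers and inequalities of kernels on $\mathcal S$ are always **entrywise**. For a positive semidefinite kernel $J$ and $\mu\in\mathbb R^{\mathcal S}$, write $\|\mu\|_J^2=\sum_{s,s'}\mu_s\mu_{s'}J(s,s')$. Define
$$F=\sum_{m=0}^nf_mE_m=\Big(\frac\ell n+\frac1\Lambda\Big)^{1/p},\qquad H=nE_1F^p=\sum_{m=1}^nE_m+\frac n\Lambda E_1 .$$
Let $\mu(T)\in\mathbb R^{\mathcal S}$ count the windows $s^1,\dots,s^{|T|}$. We claim that
$$\|x_\lambda\|\le\|\mu_\lambda\|_H,\qquad\|\mu(T)\|_H^2\le6R^2\quad(T\in\mathcal T). \tag{5}$$

Indeed, $\|\mu_\lambda\|_{E_m}^2$ is the squared norm of the $\lambda$-weighted $m$-gram counts, including grams padded with $\bot$. Dropping the padded grams gives the first inequality.

A single text has at most $n(n-1)/2\le R^2$ padded grams, all distinct. Hence $\sum_{m\ge1}\|\mu(T)\|_{E_m}^2\le2R^2$. Each word occurs at most $r\lceil k/n\rceil\le2\Lambda$ times, so $(n/\Lambda)\|\mu(T)\|_{E_1}^2\le2nk\le4R^2$. This gives the second inequality.

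### 4.2 Proving Theorem 2.1

We analyze the three parts of the embedding in order. Let $\Gamma_m(s,s')=\langle U_m(s),U_m(s')\rangle$, which equals $1$ when $m\le\ell(s,s')$. A single $b_m$ may be too small to separate all $m$-grams, but the orders do separate them on average.

**Lemma 4.2** (Sign chains)**.** *With probability at least $1-\delta/6$, all pairs of windows satisfy*
$$\sum_{m>\ell(s,s')}f_m\Gamma_m(s,s')^2\le CN/D. \tag{6}$$

*Proof.* Fix $s\ne s'$ and let $\ell=\ell(s,s')$. For $m>\ell$, the product $U_{m,j}(s)U_{m,j}(s')$ is the uniform sign $\xi_{m-\ell,j}(s_{\ell+1})\xi_{m-\ell,j}(s'_{\ell+1})$ times a function of the tables $\xi_{i,j}$ with $i<m-\ell$. Revealing the tables in order shows that these products are independent uniform signs, over all $m>\ell$ and $j\le b_m$.

The variables $b_m\Gamma_m^2$, $m>\ell$, are therefore independent squares of normalized sums of signs. Each satisfies $\mathbb E\exp(b_m\Gamma_m^2/4)\le\sqrt2$, so their sum exceeds $y$ with probability at most $2^{n/2}e^{-y/4}$. Take $y=CN$, apply a union bound over the $(V+1)^{2n}$ pairs, and use $f_m\le b_m/D$. □

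Let $K(s,s')=\langle\phi(s),\phi(s')\rangle$. In the next lemma the constants $3$ and $15$ do not depend on the sparsity $1/\kappa$, which matters because they will be raised to the power $p$.

**Lemma 4.3** (Window features)**.** *Fix signs satisfying (6). With probability at least $1-\delta/3$:*

*(a) $K\le3F$;*

*(b) $\|\mu\|_F\le15\|\mu\|_K+\eta\|\mu\|_1$ for all $\mu\in\mathbb R^{\mathcal S}$.*

*Proof.* Expand $\psi=\sum_i\hat\psi_i\mathrm{He}_i$. Then $\sum_i\hat\psi_i^2=1$ and $\hat\psi_0^2=1/\kappa$.

**Part (a).** By Fact 3.1, then (1), (6) and Cauchy–Schwarz,
$$\mathbb EK\le F+\sum_{m>\ell}f_m(1/\kappa+|\Gamma_m|)\le F+1/\kappa+C\sqrt{N/D}.$$
Each entry of $K-f_0$ is a sum of independent terms in $[0,\kappa f_m/b_m]$, and the squared lengths of these intervals sum to at most $\kappa^2/D$. By Hoeffding's inequality and a union bound, $K\le\mathbb EK+C\kappa\sqrt{N/D}$ with probability at least $1-\delta/6$. For large $C_0$ this gives $K\le F+2/\kappa\le3F$.

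**Part (b), step 1: $\psi$ has constant mass at low degree.** Gaussian tail bounds give $3<\tau\le\sqrt{2\log\kappa}$. Let $q=\lceil3\tau^2\rceil$ and $\varrho=1-\tau^{-2}$. For independent standard Gaussians $g,g'$,
$$\sum_i\hat\psi_i^2\varrho^i=\Pr\big(\varrho g+\sqrt{1-\varrho^2}\,g'>\tau\ \big|\ g>\tau\big)\ge\Pr(g'\ge1)>0.15,$$
because $\varrho\tau=\tau-1/\tau$ and $\sqrt{1-\varrho^2}\ge1/\tau$. The terms with $i>q$ contribute at most $e^{-3}<0.05$. By Cauchy–Schwarz, $\hat\psi_0^2+\hat\psi_1^2\le\mathbb E[(1+g^2)\mathbf 1_{g>3}]<0.02$. Hence
$$\sum_{i=2}^q\hat\psi_i^2\ge0.08. \tag{7}$$
Put $A=14\cdot3^q$, and note that $A\le42\kappa^{6\log3}\le\kappa^8$.

**Step 2: a lower bound in expectation.** For $a\ge0$ define the Huber function $\rho_a(z)=\max_{|t|\le a}(2tz-t^2)$. It is $2a$-Lipschitz and satisfies $0\le\rho_a(z)\le z^2$. For $\mu\in\mathbb R^{\mathcal S}$ put
$$\beta_m=\|\mu\|_{E_m},\qquad e_m=\sum_{\ell(s,s')<m}|\mu_s\mu_{s'}|\,\Gamma_m(s,s')^2,\qquad Z_{m,j}=\sum_s\mu_s\psi(\langle G_{m,j},U_m(s)\rangle).$$
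We claim that
$$\mathbb E\rho_a(Z_{m,j})\ge(\beta_m^2-2e_m)/100\qquad\text{whenever }a\ge A\beta_m. \tag{8}$$

We may assume $e_m<\beta_m^2/2$. Write $Z=Z_{m,j}$. Its Hermite component of degree $i\ge2$ has squared norm $\hat\psi_i^2\sum_{s,s'}\mu_s\mu_{s'}\Gamma_m(s,s')^i$, which lies between $\hat\psi_i^2(\beta_m^2-e_m)$ and $\hat\psi_i^2(\beta_m^2+e_m)$. Let $P$ be the sum of all components of degree at most $q$. By (7),
$$\|P\|_{L^2}\ge\beta_m/5,\qquad\|Z-P\|_{L^2}^2\le\tfrac32\beta_m^2,\qquad\text{so}\quad\|Z\|_{L^2}\le7\|P\|_{L^2}.$$
Let $X=P/\|P\|_{L^2}$, and let $\bar X$ be $X$ clipped to $[-A,A]$. Since $|X-\bar X|\le X^2/A$, Fact 3.1 gives $\|X-\bar X\|_{L^2}\le1/14$. Therefore
$$\mathbb E\bar XZ\ge\|P\|_{L^2}-\|Z\|_{L^2}/14\ge\beta_m/10.$$
Choosing $t=\beta_m\bar X/10$ in the definition of $\rho_a$ gives $\mathbb E\rho_a(Z)\ge\beta_m^2/100$, which proves (8).

**Step 3: uniformity.** Let $\mathcal B$ be the set of vectors $\hat\beta$ with $\hat\beta_m=\eta z_m/\sqrt{nf_m}$, where $z_1,\dots,z_n$ are nonnegative integers and $\sum z_m^2\le4n$. Then $\sum z_m\le2n$, so $|\mathcal B|\le\binom{3n}n\le8^n$. For $\hat\beta\in\mathcal B$ define
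$$Q_{\hat\beta}(\mu)=\sum_{m=1}^n\frac{f_m}{b_m}\sum_{j\le b_m}\rho_{A\hat\beta_m}(Z_{m,j}).$$
Apply Lemma 3.2 with $I=\mathcal S$. The random vectors have entries in $[0,\sqrt\kappa]$. The Lipschitz constants are $2A\hat\beta_mf_m/b_m$, and by (1) their squares sum to at most $16A^2\eta^2/D$. Thus
$$\mathbb Ee^{t\Delta}\le2|\mathcal S|\exp(32t^2\kappa A^2\eta^2/D).$$
Optimize $t$ and take a union bound over $\mathcal B$. With probability at least $1-\delta/6$, for all $\hat\beta\in\mathcal B$ and all $\|\mu\|_1\le1$,
$$\mathbb EQ_{\hat\beta}(\mu)-Q_{\hat\beta}(\mu)\le C\sqrt\kappa A\eta\sqrt{N/D}\le\eta^2/400. \tag{9}$$

**Step 4: conclusion.** Statement (b) is trivial unless $\|\mu\|_F>\eta\|\mu\|_1$. In that case rescale so that $\|\mu\|_F^2=\sum_{m\ge0}f_m\beta_m^2=\eta^2$ and $\|\mu\|_1<1$.

Taking $z_m=\lceil\beta_m\sqrt{nf_m}/\eta\rceil$ gives $\hat\beta\in\mathcal B$ with $\hat\beta_m\ge\beta_m$. By (6), $\sum_{m\ge1}f_me_m\le CN/D\le\eta^2/8$. Now (8) and (9) yield
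$$\|\mu\|_K^2\ge f_0\beta_0^2+Q_{\hat\beta}(\mu)\ge\frac{\eta^2}{100}-\frac{\eta^2}{400}-\frac{\eta^2}{400}=\frac{\eta^2}{200}.$$
Hence $\|\mu\|_F\le15\|\mu\|_K$. □

Next we pass to $H'=nE_1K^p$. Because the features are nonnegative, the additive error in (b) is weighted by the other $p-1$ factors. This is why it costs a power of $\Lambda^{1/p}$ rather than a power of $\Lambda$.

**Lemma 4.4** (Products)**.** *If (a) and (b) hold, then $\|\mu(T)\|_{H'}\le\sigma$ for all $T\in\mathcal T$, and*
$$\|x_\lambda\|\le15^p\|\mu_\lambda\|_{H'}+\tfrac14\epsilon R\|\lambda\|_1\qquad\text{for all }\lambda.$$

*Proof.* The first claim follows from $H'\le3^pH$, $\mu(T)\ge0$ and (5).

Call a kernel *completely positive* if it is a finite sum $\sum_yyy^\top$ of outer products of nonnegative vectors. The kernels $E_m$, $F$ and $K$ are completely positive, and so are their entrywise products. For such a kernel $J$ we have $\|\mu\|_{JF}^2=\sum_y\|y\odot\mu\|_F^2$, and likewise for $K$. Also $\sum_y\|y\odot\mu\|_1^2=\|\,|\mu|\,\|_J^2$. Applying (b) to each $y\odot\mu$ and using Minkowski's inequality gives
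$$\|\mu\|_{JF}\le15\|\mu\|_{JK}+\eta\,\|\,|\mu|\,\|_J. \tag{10}$$

Use this with $\mu=\mu_\lambda$ and $J_i=nE_1F^{p-1-i}K^i$ for $0\le i<p$. Since $K\le3F$ and $F\ge1/\kappa$, we have $0\le J_i\le3^i\kappa H$. Since $|\mu_\lambda|\le\sum_T|\lambda_T|\mu(T)$, (5) gives
$$\|\,|\mu_\lambda|\,\|_{J_i}\le\sqrt{6\cdot3^i\kappa}\,R\|\lambda\|_1.$$
Chaining the $p$ inequalities (10),
$$\|\mu_\lambda\|_H\le15^p\|\mu_\lambda\|_{H'}+\eta\sqrt{6\kappa}\,R\|\lambda\|_1\sum_{i<p}(15\sqrt3)^i.$$
As $15\sqrt3<26$, the last term is at most $26^p\sqrt\kappa\,\eta R\|\lambda\|_1=\epsilon R\|\lambda\|_1/4$. Finish with (5). □

The sums $Y_j(T)$ are Gaussian polynomials of degree $p+1$ and can have heavy tails. Squashing them allows a union bound over all texts.

**Lemma 4.5** (Squashing)**.** *Fix $\phi$ with $\|\mu(T)\|_{H'}\le\sigma$ on $\mathcal T$. With probability at least $1-\delta/2$, for all $T\in\mathcal T$ and all $\lambda$,*
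$$\|\Phi^*(T)\|\le\sqrt3B\sigma,\qquad15^p\|\mu_\lambda\|_{H'}\le\|\Phi^*_\lambda\|+\tfrac14\epsilon R\|\lambda\|_1 .$$

*Proof.* Let $X_j(T)=Y_j(T)/\sigma$ and $\bar X_j(T)=\omega(\zeta X_j(T))/\zeta$. The vectors $X_j\in\mathbb R^{\mathcal T}$ are independent and identically distributed. By (3),
$$\mathbb E\langle\lambda,X_j\rangle^2=\|\mu_\lambda\|_{H'}^2/\sigma^2,$$
and in particular $\mathbb EX_j(T)^2\le1$. Hölder's inequality gives $\|Z\|_{L^1}\|Z\|_{L^4}^2\ge\|Z\|_{L^2}^3$ for any $Z$. With Fact 3.1, this yields
$$\mathbb E|\langle\lambda,X_j\rangle|\ge3^{-p-1}\|\mu_\lambda\|_{H'}/\sigma.$$

We have $|\omega(z)|\le\min(|z|,1)$ and $|z-\omega(z)|\le\min(|z|,\frac23|z|^3)\le z^2$. Hence
$$|\zeta\bar X_j(T)|\le1,\qquad\mathbb E\bar X_j(T)^2\le1,\qquad\mathbb E|X_j(T)-\bar X_j(T)|\le\zeta.$$
Apply Lemma 3.2 to the $\bar X_j$, with $\rho_j(z)=|z|$ and $t=\zeta/2$. Since $\cosh z\le1+z^2$ on $[-1,1]$, we get $\mathbb Ee^{\zeta\Delta/2}\le2|\mathcal T|e^{\zeta^2d}$. So $\Delta\le4\zeta d$, except with probability $2|\mathcal T|e^{-\zeta^2d}$. On this event, for $\|\lambda\|_1\le1$,
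$$\frac{\|\Phi^*_\lambda\|}{B\sigma}\ge\frac1d\sum_j|\langle\lambda,\bar X_j\rangle|\ge\frac{\|\mu_\lambda\|_{H'}}{3^{p+1}\sigma}-5\zeta.$$
Multiplying by $B\sigma$ and using homogeneity gives the second claim.

Since $e^z\le1+2z$ on $[0,1]$, we also have $\mathbb E\exp(\zeta^2\sum_j\bar X_j(T)^2)\le e^{2\zeta^2d}$. So $\sum_j\bar X_j(T)^2\le3d$ for all $T$, except with probability $|\mathcal T|e^{-\zeta^2d}$. This is the first claim. As $|\mathcal T|\le2V^k$, the total failure probability is at most $\delta/2$. □

**Lemma 4.6** (Computing the embedding)**.** *Almost surely, $\Phi^*$ can be approximated on $\mathcal T$ to any desired accuracy by an LSTM with memory $3\sum_mb_m+(2^{p+1}+4)d$. Its word embeddings have dimension $\sum_mb_m+d$.*

*Proof.* The embedding of $w$ lists the numbers $\xi_{m,j}(w)$ and $v_j(w)$. First fix the gates at $\mathsf f=0$ and $\mathsf i=\mathsf o=1$. Each cell then outputs $\omega$ of an affine function of the previous state and the current input.

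Since $\omega$ is smooth and not a polynomial, there is $z_0$ with $\omega^{(p+1)}(z_0)\ne0$. As $\nu\downarrow0$,
$$\frac{\omega(\nu z)}\nu\to z,\qquad\frac{\omega(z/\nu)}{\tanh1}\to\operatorname{sgn}z,\qquad\sum_{S\subseteq\{1,\dots,p+1\}}\frac{(-1)^{p+1-|S|}\,\omega(z_0+\nu\sum_{i\in S}z_i)}{\nu^{p+1}\,\omega^{(p+1)}(z_0)}\to\prod_{i=1}^{p+1}z_i.$$
Convergence is locally uniform, away from $z=0$ in the second case. So in one time step, one cell copies a number, one cell takes a sign, and $2^{p+1}$ cells multiply $p+1$ numbers. Each result is a linear function of the state and can be used at the next step. For signs $z,z'$ we also have
$$zz'=1+\operatorname{sgn}(z+z'-1)-\operatorname{sgn}(z+z'+1).$$

Connect these operations as a pipeline.

| Available at time | Quantity | Cells |
|---|---|---|
| $t$ | $U_{m,j}(s^t)$, by (2) | $2\sum b_m$ |
| $t$ and $t+1$ | $v_j(w_t)$, in two successive registers | $2d$ |
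| $t+1$ | $\phi(s^t)$ | $\sum b_m$ |
| $t+2$ | the $t$th summand of $Y_j$ | $2^{p+1}d$ |
| $t+3$ | the sum of the first $t$ summands | $d$ |
| $t+4$ | $\omega$ of $\zeta/\sigma$ times that sum | $d$ |

The zero initial state represents $U_{m,j}(s^0)=1$, empty registers and zero sums. The products formed at times $1$ and $2$ include an empty register, so they vanish. Almost surely $\langle G_{m,j},U_m(s)\rangle\ne\tau$ for all $m,j,s$, so no sign is evaluated at $0$.

By induction on time, all the represented quantities converge to their ideal values as $\nu\downarrow0$. At time $|T|+4$ the last row gives $\Phi^*(T)$, up to the scalar in (3). Since $\mathcal T$ is finite, one small $\nu$ works for all texts. With $\nu$ fixed, the output is continuous in the gate values, so large finite biases can replace the exact values $0$ and $1$. □

*Proof of Theorem 2.1.* The conclusions of Lemmas 4.2–4.5 hold together with probability at least $1-\delta$. They give
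$$\|x_\lambda\|\le\|\Phi^*_\lambda\|+\tfrac12\epsilon R\|\lambda\|_1.$$
By Lemma 4.6, choose the LSTM so that $\|\Phi(T)-\Phi^*(T)\|\le\epsilon R/2$ on $\mathcal T$. Then (4) holds and $\|\Phi(T)\|\le e^{O(p)}R$. Theorem 4.1 gives (i) and (ii).

Since $\sum b_m\le D+n$ and $18/p\le\alpha/2$, the memory is at most
$$e^{O(p)}\,\epsilon^{-2}\,(k+n\Lambda^{\alpha/2})\log(V/\delta).$$
If $r\le k/n$, then $n\Lambda^{\alpha/2}\le n(k/n)^\alpha\le k$. Otherwise $n\Lambda^{\alpha/2}\le nr^\alpha$. □

### 4.3 Proving Theorem 2.2

*Proof.* We first show that
$$\Phi_\lambda=0\quad\Longrightarrow\quad\|x_\lambda\|\le\epsilon R\|\lambda\|_1. \tag{11}$$
Assume $\|\lambda\|_1=1$ and $x_\lambda\ne0$. Draw $T$ with probability $|\lambda_T|$ and label it $y=\operatorname{sgn}\lambda_T$. Every $\theta$ has $\mathbb E\,y\langle\theta,\Phi(T)\rangle=0$, so its hinge loss is at least $1$. The classifier $u=x_\lambda/(R\|x_\lambda\|)$ makes predictions in $[-1,1]$, so its hinge loss is $1-\|x_\lambda\|/R$. The hypothesis gives (11).

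On the span of $\Phi(\mathcal T)$ define the quotient norm
$$\|z\|_*=\min\{\|x_\lambda\|+\epsilon R\|\lambda\|_1:\ \Phi_\lambda=z\}.$$
Applying (11) to the difference of two representations of the same vector gives
$$\|x_\lambda\|-\epsilon R\|\lambda\|_1\le\|\Phi_\lambda\|_*\le\|x_\lambda\|+\epsilon R\|\lambda\|_1. \tag{12}$$

We may assume $\epsilon^2V>k$. Let $a=\lfloor1/(64\epsilon^2)\rfloor$, so that $a\ge1/(128\epsilon^2)$ and $\epsilon a\le\sqrt a/8$. Take the family in Fact 3.3 with $m=ak$. Arrange the words of each member $S$ into $a$ texts of length $k$, using every word once. These texts lie in $\mathcal T$ and have orthogonal BonG vectors. If $\lambda^S$ is their indicator vector, then $\|x_{\lambda^S}\|\le\sqrt aR$.

For distinct members $S,S'$, at least $ak/2$ words of $S$ are missing from $S'$. Each such word is the first or last word of at least $n$ grams in its text, and each gram is counted at most twice in this way. So at least $akn/4$ grams occur for $S$ and not for $S'$. By symmetry,
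$$\|x_{\lambda^S}-x_{\lambda^{S'}}\|^2\ge aR^2/2.$$

By (12), the points $\Phi_{\lambda^S}$ have $\|\cdot\|_*$-norm at most $\frac98\sqrt aR$ and pairwise distances at least $0.45\sqrt aR$. Comparing volumes, there are at most $6^{d'}$ of them. Hence
$$d'\log6\ge\frac{ak}2\log\frac V{4ak}\ge\frac k{256\,\epsilon^2}\log\frac{\epsilon^2V}k,$$
and $256\log6<500$. □

## 5 Conclusion

For large vocabularies, and in the worst case over $R$, the memory an LSTM needs to match all BonG classifiers is $\Theta(k\epsilon^{-2}\log V)$. This holds for arbitrary texts when $n\le k^{1-c}$, and for all $n\le k$ when words repeat a bounded number of times within an $n$-gram. In these ranges, all ordered $n$-grams together cost only a constant factor more than unigrams.

When $n=k^{1-o(1)}$ and repetition is unrestricted, our bounds differ by a factor of at most $e^{O(\sqrt{\log n})}$, and we have not closed this gap. The result concerns the number of cells. Its constants are large, and we do not bound the size or precision of the weights or claim that training finds them.
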